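# A Short Proof for Minimax Time Series Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the game of predicting a vector time series under square loss, against a comparator sequence that pays a quadratic complexity penalty. Koolen, Malek, Bartlett and Abbasi-Yadkori found its exact value and minimax strategy by solving a convex and a concave single-shot game. We give a short proof of their theorem that needs neither solution. It consists of one block matrix identity and one observation about three points on a line. The argument uses a weaker hypothesis than the original, and this hypothesis is also necessary. For norm-bounded data with squared increment regularization, we verify the hypothesis and derive the regret rate $T/\sqrt{1+\lambda}$, together with its range of validity, by elementary estimates.

## 1 Introduction

A forecaster must commit to each prediction before the observation arrives, while a smoother may look at the whole series. Regret measures the cost of this handicap. In the basic example, the observations $x_1,\dots,x_T$ lie in the unit ball of $\mathbb R^d$, and the minimax regret is

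$$
\min_{a_1}\max_{x_1}\cdots\min_{a_T}\max_{x_T}\ \sum_{t=1}^T\|a_t-x_t\|^2-\min_{\hat a_1,\dots,\hat a_T}\Big\{\sum_{t=1}^T\|\hat a_t-x_t\|^2+\lambda\sum_{t=1}^{T+1}\|\hat a_t-\hat a_{t-1}\|^2\Big\},\tag{1}
$$

where $\hat a_0=\hat a_{T+1}=0$. The main theorem of Koolen, Malek, Bartlett and Abbasi-Yadkori [1, Theorem 5] solves such games for general quadratic penalties and rank-one quadratic data constraints, subject to a compatibility condition. The value is quadratic in the past data, the optimal prediction is linear, and a backward recursion supplies the coefficients.

The proof in [1] first solves a single-shot game on the unit ball, separately in the concave and convex cases. In each case it finds the adversary's best response, substitutes it, and minimizes the result. In the convex case that last problem is nonsmooth. The two solutions are then transferred to an arbitrary ball, inserted into a backward induction, and expanded to recover the recursion.

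We keep the induction and dispense with the other steps. The recursion says directly that a matrix splits into a smaller matrix and two rank-one terms. As a consequence, the payoff of a round, measured from the claimed value, is

$$
\|a-x\|^2-\|m-x\|^2-(\text{a nonnegative slack}),
$$

where $m$ is the claimed optimal prediction. The learner makes this nonpositive by playing $a=m$. The adversary makes it nonnegative by starting at $m$ and moving straight away from $a$ until the slack is zero. No best response is computed, nothing is differentiated, and no change of variables is needed.

### 1.1 Related Work

The recursion, the strategy and the value formula are due to [1], whose proof is the only earlier one we know. The closest antecedent of our identity is [1, Theorem 3], which evaluates the two single-shot strategies on arbitrary data. Its two formulas are the unit-ball cases of our Lemma 2. There they give a robust upper bound once the games have been solved. Our observation is that the identity can be read off the recursion, and that it gives the lower bound as well.

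Exact identities are familiar in online regression. Bartlett et al. [2] express the regret of the minimax fixed-design strategy as a weighted sum of squared labels, and Zhdanov and Kalnishkan [3] express the offline ridge objective through online prediction errors. Completing squares to verify a Riccati recursion is standard in linear-quadratic games [4].

Square loss games on a ball with a constant comparator were solved in [5, 6]. Our adversary is a deterministic relative of the randomized one in [6], which plays on the sphere with mean equal to the optimal prediction. Its direction $m-a$ also appears in the convex-case best response of [1], where it is followed from the center of the ball. Following it from $m$ makes the three relevant points collinear.

**Outline.** Section 2 sets up the game and evaluates the comparator. Section 3 proves the identity, and Section 4 deduces the main theorem. Lemmas 1 and 2 and the proof of Theorem 3 form the whole argument. Section 5 applies the theorem to (1), and Section 6 concludes.

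## 2 Protocol and Offline Problem

Fix a horizon $T$, a dimension $d\ge1$, a $T\times T$ matrix $K\succeq0$, a scalar $\lambda\ge0$, and constraint vectors

$$
v_t=w_t\begin{pmatrix}u_t\\1\end{pmatrix}\in\mathbb R^t,\qquad t=1,\dots,T.
$$

As in [1], $w_t\neq0$, and we take $w_t>0$ since the sign of $v_t$ is immaterial. Write $X_t=[x_1\cdots x_t]$. In round $t$ the learner chooses $a_t\in\mathbb R^d$, and then the adversary chooses $x_t$ subject to $\|X_tv_t\|\le1$. Equivalently, $x_t$ lies in the ball

$$
B_t:=\{x\in\mathbb R^d:\|x+X_{t-1}u_t\|\le1/w_t\}.
$$

A history is *admissible* if it obeys the constraints in all of its rounds. The balls are nonempty, so every admissible history extends to one of length $T$. Matrices such as $X_0$ are empty, and sums over empty index sets are zero.

The regret is $\mathcal R:=\sum_t\|a_t-x_t\|^2-L^*$, where

$$
L^*:=\min_{\hat A\in\mathbb R^{d\times T}}\ \|\hat A-X_T\|_F^2+\lambda\operatorname{tr}(\hat AK\hat A^{\mathsf T}).
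$$

The value-to-go is defined on admissible histories by

$$
V(X_T):=-L^*,\qquad V(X_{t-1}):=\inf_{a_t}\sup_{x_t\in B_t}\big\{\|a_t-x_t\|^2+V(X_t)\big\},
$$

and the minimax regret is $\mathcal R^*:=V(X_0)$. We begin with the usual ridge regression formula (also [1, Theorem 1]).

**Lemma 1.** *Let $R_T:=(I+\lambda K)^{-1}$. Then $L^*=\operatorname{tr}\big(X_T(I-R_T)X_T^{\mathsf T}\big)$.*

*Proof.* With $E=\hat A-X_TR_T$, the objective equals $\operatorname{tr}(ER_T^{-1}E^{\mathsf T})+\operatorname{tr}(X_T(I-R_T)X_T^{\mathsf T})$. The first term is nonnegative and vanishes at $E=0$. $\square$

## 3 A Single-Round Identity

Write $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$. For $t=T,\dots,1$, split off the last row and column of the symmetric $t\times t$ matrix

$$
R_t=\begin{pmatrix}A_t&b_t\\b_t^{\mathsf T}&c_t\end{pmatrix},
$$

and define

$$
p_t:=\frac{b_t-c_t^+u_t}{1+c_t^-},\qquad R_{t-1}:=A_t+(1+c_t^-)p_tp_t^{\mathsf T}-c_t^+u_tu_t^{\mathsf T},\qquad d_t:=\frac{c_t^+}{w_t^2}.\tag{2}
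$$

This is the recursion of [1] with its two cases written together. For $c_t\ge0$ we have $p_t=b_t-c_tu_t$ and obtain their (7a). For $c_t\le0$ we have $p_t=b_t/(1-c_t)$ and obtain their (7b). The candidate prediction and candidate value are

$$
m_t:=X_{t-1}p_t,\qquad \Phi(X_t):=\operatorname{tr}\big(X_t(R_t-I)X_t^{\mathsf T}\big)+\sum_{s=t+1}^Td_s.
$$

**Lemma 2.** *For arbitrary data,*

$$
\Phi(X_t)=\Phi(X_{t-1})-\|m_t-x_t\|^2-\sigma_t,
$$

*where the slack is $\sigma_t:=c_t^-\|m_t-x_t\|^2+d_t\big(1-\|X_tv_t\|^2\big)$.*

*Proof.* We have

$$
R_t-I=\begin{pmatrix}R_{t-1}-I&0\\0&0\end{pmatrix}+c_t^+\begin{pmatrix}u_t\\1\end{pmatrix}\begin{pmatrix}u_t\\1\end{pmatrix}^{\mathsf T}-(1+c_t^-)\begin{pmatrix}p_t\\-1\end{pmatrix}\begin{pmatrix}p_t\\-1\end{pmatrix}^{\mathsf T}.\tag{3}
$$

Indeed, the corner entry says $c_t=c_t^+-c_t^-$, the off-diagonal block is the definition of $p_t$, and the upper-left block is the definition of $R_{t-1}$. Apply the map $M\mapsto\operatorname{tr}(X_tMX_t^{\mathsf T})$. The two rank-one terms become $d_t\|X_tv_t\|^2$ and $-(1+c_t^-)\|m_t-x_t\|^2$. Adding $\sum_{s>t}d_s$ to both sides gives the claim. $\square$

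## 4 The Minimax Strategy

The only hypothesis we need is that the candidate prediction would be a legal observation:

$$
m_t\in B_t\quad\text{for every } t \text{ and every admissible } X_{t-1}.\tag{C}
$$

Theorem 5 of [1] assumes that $\|X_{t-1}((c_t-1)u_t-b_t)\|\le1/w_t$ for all admissible data. This implies (C), because (2) gives

$$
m_t+X_{t-1}u_t=\frac{X_{t-1}\big(b_t+(1-c_t)u_t\big)}{1+c_t^-}.
$$

The following statement therefore contains that theorem.

**Theorem 3.** *Assume (C). Then for every admissible history,*

$$
V(X_t)=\operatorname{tr}\big(X_t(R_t-I)X_t^{\mathsf T}\big)+\sum_{s=t+1}^Td_s,
$$

*and the unique minimax prediction in round $t$ is $a_t=X_{t-1}p_t$. In particular, $\mathcal R^*=\sum_{t=1}^Td_t$.*

*Proof.* Lemma 1 says that $V=\Phi$ at time $T$. Suppose that $V=\Phi$ at time $t$, and fix an admissible $X_{t-1}$. By Lemma 2,

$$
V(X_{t-1})-\Phi(X_{t-1})=\inf_{a_t}\max_{x_t\in B_t}\big\{\|a_t-x_t\|^2-\|m_t-x_t\|^2-\sigma_t\big\}.\tag{4}
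$$

The slack is nonnegative on $B_t$, so for $a_t=m_t$ the maximum is at most $0$.

Now take any $a_t$, and consider the ray from $m_t$ that points directly away from $a_t$ (any ray from $m_t$ if $a_t=m_t$). Since $m_t\in B_t$, this ray contains a point $x_t\in B_t$ with $\sigma_t=0$: its starting point if $c_t\le0$, and the point where it leaves $B_t$ if $c_t>0$. As $m_t$ lies on the segment from $a_t$ to $x_t$,

$$
\|a_t-x_t\|^2=\big(\|a_t-m_t\|+\|m_t-x_t\|\big)^2\ge\|a_t-m_t\|^2+\|m_t-x_t\|^2.
$$

So the maximum in (4) is at least $\|a_t-m_t\|^2$. Hence (4) equals $0$, and the infimum is attained exactly at $a_t=m_t$. $\square$

### 4.1 Robustness, necessity

The identity also gives the assumption-free regret bound of [1, Theorem 6], with its exact remainder.

**Corollary 4.** *For arbitrary data, and without assuming (C), the predictions $a_t=m_t$ have regret*

$$
\mathcal R=\sum_{t=1}^Td_t\|X_tv_t\|^2-\sum_{t=1}^Tc_t^-\|m_t-x_t\|^2\le\sum_{t=1}^Td_t\|X_tv_t\|^2.
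$$

*Proof.* Sum Lemma 2 over $t$, using $\Phi(X_T)=-L^*$ and $\Phi(X_0)=\sum_td_t$. $\square$

It is remarked in [1] that a prediction outside the constraint set could be improved by clipping. Applied to (4), this remark shows that (C) cannot be weakened.

**Proposition 5.** *If $V=\Phi$ on all admissible histories, then (C) holds.*

*Proof.* Equation (4) then holds with left side $0$. Let $a_t$ be the projection of $m_t$ onto $B_t$. By convexity, $\|m_t-x\|^2\ge\|m_t-a_t\|^2+\|a_t-x\|^2$ for all $x\in B_t$. So (4) gives $0\le-\|m_t-a_t\|^2$, and $m_t=a_t\in B_t$. $\square$

Condition (C) is strictly weaker than the hypothesis of [1]. Take $T=3$, $\lambda K=I$, and the constraints

$$
\|x_1\|\le1,\qquad\|x_1+x_2\|\le1,\qquad\|x_2+x_3/2\|\le1.
$$

Then $(c_1,c_2,c_3)=(\frac12,-\frac12,\frac12)$ and $(m_1,m_2,m_3)=(0,0,-x_2)$. Condition (C) asks that $\|x_1\|\le1$ and $\|x_2\|\le2$, which the constraints imply. The hypothesis of [1] fails in round 2, where it asks that $\|x_1\|\le2/3$.

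## 5 Norm-bounded Data and Squared Increments

Let $v_t=e_t$, the last standard basis vector of $\mathbb R^t$, so that $u_t=0$ and $w_t=1$. Problem (1) corresponds to $K=K_T$, where $K_t$ is the $t\times t$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. To apply Theorem 3 we must check its hypothesis, a step that is not carried out in [1]. A row sum argument does this for a whole class of penalties.

**Lemma 6.** *If $v_t=e_t$ for all $t$, and $K_{ii}\ge\sum_{j\ne i}|K_{ij}|$ for all $i$, then (C) holds.*

*Proof.* Looking at a coordinate where $|y_i|$ is largest shows that $\|(I+\lambda K)y\|_\infty\ge\|y\|_\infty$ for every $y$ (this is Varah's argument [7]). So every row of $R_T$ has $\ell_1$ norm at most $1$.

Suppose that $R_t$ has this property. Its last row gives $\|p_t\|_1\le\|b_t\|_1\le1$. In passing to $R_{t-1}=A_t+b_tp_t^{\mathsf T}$, the norm of row $i$ loses $|b_{t,i}|$ and gains at most $|b_{t,i}|\,\|p_t\|_1$, so the property persists. Hence $\|m_t\|\le\|p_t\|_1\le1$ in every round. $\square$

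We now determine the order of the regret for all $T$ and $\lambda$.

**Theorem 7.** *Let $N=T/\sqrt{1+\lambda}$. The minimax regret of problem (1) satisfies*

$$
\tfrac1{22}\min\{N,N^2\}\le\mathcal R^*\le\min\{N,N^2\}.
$$

Thus the rate $T/\sqrt{1+\lambda}$ found in [1] is the correct order when $\lambda=O(T^2)$, and the regret is of smaller order when $\lambda/T^2\to\infty$. The next three subsections give the proof.

### 5.1 Implementation

We first recover the scalar recursion of [1, Theorem 11], by the block inversion used there. Let

$$
S_t=(I+\lambda K_t)^{-1},\qquad z_t=S_te_t,\qquad h_t=e_t^{\mathsf T}z_t>0,\qquad y_t=\begin{pmatrix}\lambda z_{t-1}\\1\end{pmatrix},
$$

and set $h_0=0$. The Schur complement formula for the inverse gives

$$
S_t=\begin{pmatrix}S_{t-1}&0\\0&0\end{pmatrix}+h_ty_ty_t^{\mathsf T},\qquad h_t=\frac1{1+2\lambda-\lambda^2h_{t-1}},\qquad z_t=h_ty_t.\tag{5}
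$$

We claim that $c_t>0$ and

$$
R_t=\begin{pmatrix}S_{t-1}&0\\0&0\end{pmatrix}+c_ty_ty_t^{\mathsf T}.
$$

This holds for $R_T=S_T$. If it holds at $t\ge2$, then $p_t=b_t=\lambda c_tz_{t-1}$, and so

$$
R_{t-1}=A_t+b_tb_t^{\mathsf T}=S_{t-1}+\lambda^2c_t(1+c_t)z_{t-1}z_{t-1}^{\mathsf T}.
$$

By (5), the claim holds at $t-1$, and the coefficients satisfy

$$
c_T=h_T,\qquad c_{t-1}=h_{t-1}+\lambda^2h_{t-1}^2c_t(1+c_t).\tag{6}
$$

Theorem 3 and Lemma 6 now give $\mathcal R^*=\sum_tc_t$ and $a_t=\lambda c_tX_{t-1}z_{t-1}$. By (5), this prediction obeys the $O(d)$ update $a_{t+1}=\lambda c_{t+1}h_t(a_t/c_t+x_t)$ of [1], starting from $a_1=0$.

### 5.2 Lower Bound

The update $R_{t-1}=A_t+b_tb_t^{\mathsf T}$ never decreases a surviving diagonal entry. So $c_t\ge(R_T)_{tt}$, and $\mathcal R^*\ge\operatorname{tr}R_T$. For $k=1,\dots,T$, the vector $\big(\sin\frac{jk\pi}{T+1}\big)_{j=1}^T$ is an eigenvector of $K_T$ with eigenvalue $2-2\cos\frac{k\pi}{T+1}\le(k\pi/T)^2$. Therefore

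$$
\mathcal R^*\ge\sum_{k=1}^T\frac1{1+\pi^2k^2/N^2}.
$$

If $N\ge1$, each of the first $\lfloor N\rfloor\ge N/2$ terms is at least $1/11$. If $N<1$, the first term is at least $N^2/11$.

### 5.3 Upper Bound

Let $\eta\in(0,1]$ solve $\lambda\eta^2=1-\eta$. Then $(1+\lambda)\eta^2=1-\eta+\eta^2\le1$, so $T\eta\le N$.

Forward induction gives $h_t\le\eta^2$. Indeed, $h_0=0$, and if $h_{t-1}\le\eta^2$, then by (5)

$$
\eta^2/h_t\ge\eta^2+2(1-\eta)-(1-\eta)^2=1.
$$

Backward induction then gives $c_t\le\eta$. Indeed, $c_T\le\eta^2\le\eta$, and if $c_t\le\eta$, then by (6)

$$
c_{t-1}\le\eta^2+(1-\eta)^2(1+\eta)c_t\le\eta^2+(1-\eta)c_t\le\eta.
$$

The same display shows that $c_{t-1}\le\eta^2+c_t$, so also $c_t\le T\eta^2$. Summing over $t$ yields $\mathcal R^*\le\min\{T\eta,T^2\eta^2\}\le\min\{N,N^2\}$. This completes the proof of Theorem 7. $\square$

## 6 Discussion

Identity (3) accounts for the two branches of the recursion in [1]. To remove $x_t$ from the value, one writes its curvature $c_t$ as a difference of two weights, one on the data constraint and one on the prediction error. The learner's guarantee uses that both weights are nonnegative. The adversary's reply uses that one of them is zero. The only such choice is $c_t^+$ and $c_t^-$, and the remaining blocks of (3) then determine $p_t$ and $R_{t-1}$.

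When (C) fails, Corollary 4 still gives $\mathcal R^*\le\sum_td_t$, but by Proposition 5 the formula of Theorem 3 is wrong at some history. We do not determine the value in that regime. The question raised in [1] about the behavior of $c_t$ under higher-order data constraints is also left open here.
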